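\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[$H$-admissibility by induction on the length]{An inductive proof of $H$-admissibility for the generating functions of longest increasing subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probabilities that a random permutation of $n$ letters has no increasing subsequence longer than $l$ are generated by Gessel's Toeplitz determinant of modified Bessel functions. For each fixed $l$, Bornemann determined the asymptotics of this determinant in sectors of the right half plane, expanded Hayman's auxiliary functions, and showed the generating function to be $H$-admissible. We give a short proof of this theorem by induction on $l$. By the classical Toda equation, Hayman's second auxiliary function is a quotient of consecutive generating functions, so that expanding it for one length yields the asymptotics for the next, with the constant and the error term. Admissibility is then checked from its definition. The proof needs no multiple integrals, no Selberg integral, and no factorization theory of entire functions.
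\end{abstract}

\keywords{Random permutations, Toeplitz determinants, Toda equation, $H$-admissibility}
\subjclass[2020]{05A16, 15B05, 30E15, 33C10}

\maketitle

\section{Introduction}

Let $L_n$ be the length of a longest increasing subsequence in a uniformly random permutation of $\{1,\ldots,n\}$, with $L_0=0$. For an integer $l\geq 0$, the probabilities $\prob(L_n\leq l)$ are collected in the entire function
\[
f_l(w) := \sum_{n=0}^\infty \prob(L_n\leq l)\,\frac{w^n}{n!}.
\]
Our starting point, like that of \cite{Bornemann}, is Gessel's identity \cite[p.~280]{Gessel} of 1990,
\begin{equation}\label{eq:gessel}
f_l(z^2) = D_l(z) := \det\big(I_{j-k}(2z)\big)_{j,k=0}^{l-1}.
\end{equation}
Here $f_0=D_0=1$ and, with the convention $1/n!=0$ for $n<0$, the modified Bessel functions are
\begin{equation}\label{eq:bessel}
I_m(2z) = \sum_{n=0}^\infty \frac{z^{2n+m}}{n!\,(n+m)!} = \frac1\pi\int_0^\pi e^{2z\cos\theta}\cos (m\theta)\,d\theta \qquad (m\in\Z).
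\end{equation}

\subsection*{Bornemann's theorem}
In 1956, Hayman \cite{Hayman} attached to an entire function $f$ the auxiliary functions
\begin{equation}\label{eq:aux}
a(w) := w\,\frac{f'(w)}{f(w)},\qquad b(w) := w\,a'(w),
\end{equation}
and singled out a class of functions, now called $H$-admissible, whose Taylor coefficients obey an analogue of Stirling's formula. In 2022, Bornemann \cite[Thm.~2.2]{Bornemann} proved that $f_l$ belongs to this class for every $l\geq1$. Write $a_l$, $b_l$ for the auxiliary functions of $f_l$. Hayman's formula then reads, for fixed $l$ and $n\to\infty$,
\[
\prob(L_n\leq l) \sim \frac{n!\,f_l(r_n)}{r_n^n\sqrt{2\pi\, b_l(r_n)}},\qquad\text{where $r_n>0$ solves $a_l(r_n)=n$}.
\]
The core of the theorem, which is restated in full as Thm.~\ref{thm:main} below, is the behavior of $D_l(z)$ for large complex $z$. It cannot be read off from the leading terms of the entries, since these are all equal: the determinant is smaller than each of its $l!$ terms by a factor of order $z^{-l(l-1)/2}$.

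\subsection*{Earlier proofs}
The usual way to control this cancellation is to write $D_l$ as an $l$-fold integral, apply Laplace's method, and evaluate the limiting Gaussian integral by Selberg's formula. For real arguments this was done by Forrester \cite{Forrester} in 1994; see also Forrester and Witte \cite[\S4.3]{FW} and Baik, Buckingham and DiFranco \cite[\S2]{BBD}. Bornemann supplied the version of Laplace's method that is needed in complex sectors, and Pan and Prokhorov \cite[Thm.~1.3]{PP} later used multiple integrals to treat determinants of general cylinder functions. A different proof for real arguments, which extends to non-integer $l$, is the Riemann--Hilbert analysis of Deift, Krasovsky and Vasilevska \cite{DKV}. The step from the asymptotics to $H$-admissibility is taken in \cite{Bornemann} by means of Hayman's criterion \cite[Thm.~XI]{Hayman} for entire functions of genus zero.

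\subsection*{Induction on the length}
The proof given here rests on the identity
\begin{equation}\label{eq:toda}
b_l(w) = w\,\frac{f_{l+1}(w)\,f_{l-1}(w)}{f_l(w)^2}\qquad (l\geq 1).
\end{equation}
Differentiating the asymptotics of $f_l$ gives that of $b_l$, which the theorem asks for anyway. By \eqref{eq:toda}, this determines the asymptotics of $f_{l+1}$ through multiplications and divisions alone, so no cancellation has to be tracked. The only integral that is expanded is the one for $I_0$.

The ingredients are known. Identity \eqref{eq:toda} is the Toda equation for the Bessel function solutions of Painlev\'e III; see Okamoto \cite{Okamoto}, \cite[\S4]{FW} and \cite[\S3]{PP}. Induction along a Toda equation was used by Clarkson and Jordaan \cite[Lemma~5.2]{CJ} to expand the Hankel determinants of a semi-classical Laguerre weight, and that is the closest precedent for our argument; see also \cite[\S5]{MW}. What we add is the use of \eqref{eq:toda}, read as a formula for Hayman's $b_l$, to run such an induction in complex sectors, together with a direct check of admissibility. Apart from \eqref{eq:gessel}, \eqref{eq:bessel} and textbook analysis, everything we use is proved below.

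\section{$H$-Admissibility by Induction on the Length}

For $0<\delta\leq\frac\pi2$ let $S_\delta := \{z\neq 0: |\arg z|\leq \frac\pi2-\delta\}$. We say that an estimate holds \emph{sectorially} if, for every such $\delta$, it holds uniformly as $z\to\infty$ in $S_\delta$. Powers and logarithms of $z$ take their principal values. Implied constants may depend on $\delta$ and on $l$.

\subsection{A direct criterion}
We recall Hayman's definition \cite{Hayman}. An entire function $f$, real on the real axis and positive for large $r>0$, is \emph{$H$-admissible} if there is a function $\theta_0=\theta_0(r)\in(0,\pi)$ such that, as $r\to\infty$,
\begin{itemize}\itemsep3pt
\item[(H1)] $b(r)\to+\infty$;
\item[(H2)] $f(re^{i\theta}) \sim f(r)\,e^{i\theta a(r)-\theta^2 b(r)/2}$, uniformly for $|\theta|\leq\theta_0$;
\item[(H3)] $f(re^{i\theta}) = o\big(f(r)/\sqrt{b(r)}\,\big)$, uniformly for $\theta_0\leq|\theta|\leq\pi$.
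\end{itemize}
These conditions are easily verified for functions that grow like $e^{\tau\sqrt w}$.\footnote{Part (i) of Lemma~\ref{lem:criterion} is Ritt's differentiation of asymptotic formulae, cf.~\cite[Ch.~1]{Olver}, which serves the same purpose in \cite[Lemma~2.1]{Bornemann}. Unlike that lemma, part (ii) assumes a bound in the closed half plane; for $f_l$ this bound is immediate. The choice of $\theta_0$ follows the usual recipe of the saddle point method \cite[Ch.~VIII]{FS}.}

\begin{lemma}\label{lem:criterion}
Let $f$ be entire and real on the real axis, let $c,\tau,\nu>0$, and suppose that
\begin{equation}\label{eq:hyp}
f(z^2) = c\,z^{-\nu}e^{\tau z}\big(1+O(z^{-1})\big)\qquad\text{sectorially}.
\end{equation}
\begin{itemize}
\item[(i)] The auxiliary functions \eqref{eq:aux} satisfy, sectorially,
\begin{equation}\label{eq:ab}
a(z^2) = \frac\tau2\, z-\frac\nu2+O(z^{-1}),\qquad b(z^2) = \frac\tau4\, z+O(z^{-1}).
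\end{equation}
\item[(ii)] If also $|f(z^2)|\leq Ce^{\tau\Re z}$ for $\Re z\geq0$, with a constant $C$, then $f$ is $H$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Far out in each sector $S_\delta$, the last factor in \eqref{eq:hyp} has a holomorphic principal logarithm $\epsilon(z)=O(z^{-1})$. This gives the branch
\begin{equation}\label{eq:log}
\log f(z^2) = \tau z-\nu\log z+\log c+\epsilon(z).
\end{equation}
In terms of $w=z^2$ put
\[
\vartheta := w\frac{d}{dw} = \frac z2\frac{d}{dz},\qquad\text{so that}\qquad a=\vartheta\log f,\quad b=\vartheta^2\log f.
\]
For $z\in S_\delta$, the disc of radius $|z|\sin(\delta/2)$ about $z$ lies in $S_{\delta/2}$, and its points have modulus at least $|z|/4$. Cauchy's estimate on this disc shows that $\vartheta$ preserves the property of being $O(z^{-1})$ sectorially. Applying $\vartheta$ to \eqref{eq:log} once and twice thus gives \eqref{eq:ab}. A third application gives $\vartheta^3\log f=O(z)$.

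(ii) By \eqref{eq:hyp} we have $f(r)>0$ for large $r$, and (H1) follows from \eqref{eq:ab}. Let $r$ be large and put $\theta_0:=r^{-1/5}$ and $z:=r^{1/2}e^{i\theta/2}$. On functions of $w=re^{i\theta}$ we have $d/d\theta=i\vartheta$. If $|\theta|\leq\theta_0$, then $z\in S_{\pi/4}$ and Taylor's formula yields
\[
\log f(re^{i\theta}) = \log f(r)+i\theta a(r)-\tfrac12\theta^2 b(r)+O(r^{1/2}\theta_0^3).
\]
Since $r^{1/2}\theta_0^3=r^{-1/10}$, this proves (H2). If $\theta_0\leq|\theta|\leq\pi$, then
\[
0\leq\Re z\leq r^{1/2}\cos(\theta_0/2)\leq r^{1/2}\big(1-\tfrac1{10}\theta_0^2\big) = r^{1/2}-\tfrac1{10}r^{1/10}.
\]
The assumed bound, together with \eqref{eq:hyp} and \eqref{eq:ab} on the positive axis, now gives (H3):
\[
\frac{\sqrt{b(r)}\,|f(re^{i\theta})|}{f(r)} = O\Big(r^{1/4+\nu/2}\exp\big(-\tfrac{\tau}{10}r^{1/10}\big)\Big) = o(1).\qedhere
\]
\end{proof}

\subsection{The Toda equation}
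We derive \eqref{eq:toda} by the classical argument for determinants of mixed partial derivatives, which goes back to Darboux \cite{Darboux}.

\begin{lemma}\label{lem:toda}
For each $l\geq1$, Eq.~\eqref{eq:toda} holds as an identity of meromorphic functions.
\end{lemma}

\begin{proof}
For $x,y>0$ let $\phi(x,y):=\sum_{n\geq0}(xy)^n/n!^2$. By the series in \eqref{eq:bessel},
\[
\partial_x^j\partial_y^k\phi = \sum_{n=0}^\infty\frac{x^{n-j}\,y^{n-k}}{(n-j)!\,(n-k)!} = (y/x)^{(j-k)/2}\,I_{j-k}(2\sqrt{xy}).
\]
The powers of $y/x$ cancel in the determinant, so that \eqref{eq:gessel} becomes
\[
T_l := \det\big(\partial_x^j\partial_y^k\phi\big)_{j,k=0}^{l-1} = f_l(xy)>0.
\]
For $p,q\in\{0,1\}$ let $M_{pq}$ be the minor of $(\partial_x^j\partial_y^k\phi)_{j,k=0}^{l}$ with rows $0,\ldots,l-2,\,l-1+p$ and columns $0,\ldots,l-2,\,l-1+q$. The operator $\partial_x$ maps each row to the next one. Hence, if $T_l$ is differentiated row by row, all terms but the last have two equal rows and vanish. The same applies to $\partial_y$ and the columns, and therefore $M_{pq}=\partial_x^p\partial_y^q\,T_l$. The Desnanot--Jacobi identity, see \eqref{eq:jacobi} in the Appendix, gives
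\[
T_{l+1}T_{l-1} = M_{00}M_{11}-M_{01}M_{10} = T_l^2\,\partial_x\partial_y\log T_l = T_l^2\,\frac{b_l(xy)}{xy}.
\]
This is \eqref{eq:toda} for $w=xy>0$, and the identity theorem extends it to complex $w$.
\end{proof}

\subsection{The induction}
The two lemmas combine to give the main result of \cite{Bornemann}.

\begin{theorem}[Bornemann 2022]\label{thm:main}
Fix an integer $l\geq1$. For each $0<\delta\leq\frac\pi2$, uniformly as $z\to\infty$ with $|\arg z|\leq\frac\pi2-\delta$,
\begin{equation}\label{eq:main}
D_l(z) = f_l(z^2) = \Lambda_l(z)\big(1+O(z^{-1})\big),\qquad \Lambda_l(z) := \frac{0!\,1!\cdots(l-1)!\;e^{2lz}}{(2\pi)^{l/2}\,(2z)^{l^2/2}}.
\end{equation}
Moreover, $f_l$ is $H$-admissible and, as $r\to\infty$,
\begin{equation}\label{eq:mainab}
a_l(r) = l\,r^{1/2}-\tfrac14l^2+O(r^{-1/2}),\qquad b_l(r) = \tfrac12\,l\,r^{1/2}+O(r^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
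Put $\Lambda_0:=1$ and $E_l:=D_l/\Lambda_l$. We show by induction that $E_l=1+O(z^{-1})$ sectorially, that is, for all $\delta$ at once. For $l=0$ we have $E_0=1$. For $l=1$ the claim is the familiar leading term of $I_0(2z)$, see \eqref{eq:I0} in the Appendix.

Let $l\geq1$ and assume the claim for $l-1$ and $l$. Lemma~\ref{lem:toda} and Lemma~\ref{lem:criterion}(i), applied to $f_l$ with $\tau=2l$ and $\nu=l^2/2$, give sectorially
\[
\frac{D_{l+1}D_{l-1}}{D_l^2} = \frac{b_l(z^2)}{z^2} = \frac{l}{2z}\big(1+O(z^{-2})\big).
\]
On the other hand, by the definition of $\Lambda_l$,
\[
\frac{\Lambda_{l+1}\Lambda_{l-1}}{\Lambda_l^2} = \frac{l!}{(l-1)!}\cdot\frac1{2z} = \frac{l}{2z}.
\]
Dividing the two relations completes the induction:
\[
E_{l+1} = \frac{E_l^2}{E_{l-1}}\big(1+O(z^{-2})\big) = 1+O(z^{-1}).
\]
This proves \eqref{eq:main}, and \eqref{eq:mainab} is \eqref{eq:ab} at $z=r^{1/2}$.

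Finally, for $\Re z\geq0$ the integral in \eqref{eq:bessel} gives $|I_m(2z)|\leq e^{2\Re z}$, whence $|D_l(z)|\leq l!\,e^{2l\Re z}$. So $f_l$ is $H$-admissible by Lemma~\ref{lem:criterion}(ii).
\end{proof}

\begin{remark}
In \cite{Bornemann}, the expansion \eqref{eq:main} draws on four results: Szeg\H{o}'s $l$-fold integral for $D_l$; a multidimensional Laplace method for complex parameters and amplitudes vanishing at the critical point, to which the appendix of that paper is devoted; the existence of a complete Laplace expansion, which sharpens the error from $o(1)$ to $O(z^{-1})$; and Selberg's integral for the constant. Here Lemma~\ref{lem:toda} and the induction replace all four. The constant $0!\,1!\cdots(l-1)!$ appears because its second quotient is $l$, the factor that differentiating $e^{2lz}$ brings into $b_l$. Likewise, the two estimates in Lemma~\ref{lem:criterion}(ii) replace Hadamard's theorem on order and genus and Hayman's Thm.~XI.
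\end{remark}

\appendix
\section{Two Classical Formulae}

For completeness we include the standard proofs of the two textbook facts used above.

\subsection*{The Desnanot--Jacobi identity}
Let $l\geq1$ and let $M$ be a matrix with rows and columns indexed by $0,\ldots,l$. Let $A$ be its leading block of size $l-1$, with $\det A=1$ if $l=1$, and define the minors $M_{pq}$ as in the proof of Lemma~\ref{lem:toda}. Then
\begin{equation}\label{eq:jacobi}
\det M\cdot\det A = M_{00}M_{11}-M_{01}M_{10}.
\end{equation}
By continuity we may assume that $A$ is invertible. Subtract combinations of the first $l-1$ rows from the last two, so as to clear the entries below $A$. This changes none of the determinants in \eqref{eq:jacobi}. If $B=(B_{pq})$ is the resulting lower right $2\times2$ block, then $M_{pq}=B_{pq}\det A$ and $\det M=\det A\det B$. Thus both sides equal $(\det A)^2\det B$.

\subsection*{The leading term of $I_0$}
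We have, sectorially,
\begin{equation}\label{eq:I0}
I_0(2z) = \frac{e^{2z}}{(4\pi z)^{1/2}}\big(1+O(z^{-1})\big).
\end{equation}
To see this, let $\sigma:=\Re z\geq1$ and substitute $t=\sin^2(\theta/2)$ in \eqref{eq:bessel}:
\[
\pi e^{-2z}I_0(2z) = \int_0^1\frac{e^{-4zt}\,dt}{\sqrt{t(1-t)}} = \int_0^\infty\frac{e^{-4zt}}{\sqrt t}\,dt+O(\sigma^{-3/2}) = \Big(\frac{\pi}{4z}\Big)^{1/2}+O(\sigma^{-3/2}).
\]
In the middle step, the range $t\geq\frac12$ contributes $O(e^{-2\sigma})$ to either integral, while for $t\leq\frac12$ the integrands differ by at most $t^{1/2}e^{-4\sigma t}$. Since $\sigma\geq|z|\sin\delta$ in $S_\delta$, we obtain \eqref{eq:I0}.

\end{document}
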